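# Which Pacing Architectures Work? A Classification of Monotone Rules for Budget and ROS Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget and return-on-spend (ROS) constraints are often enforced by two separate feedback loops whose outputs must be merged into one bid. Taking the minimum of the two standard multipliers is known to work under regularity assumptions, and taking their product is known to fail. We classify all merging rules that are monotone and Lipschitz in the two cumulative constraint errors. The setting is one value-maximizing bidder in $T$ i.i.d. truthful auctions, where truthful bidding earns a positive expected surplus and the step size is $T^{-1/2}$.

Such a rule has sublinear regret and constraint error on every instance if and only if it meets four limit conditions. Two of them say that each service can veto the bid. The other two say that slack releases the bid. Whenever some finite multiplier is optimal, the release conditions alone give regret $O(\sqrt T)$, apart from rounds lost after the budget runs out. The proof needs no duality structure in the rule and no smoothness or non-degeneracy of the market. As one consequence, the sequential architecture can be repaired to have regret and constraint error $O(\sqrt T\log T)$. In contrast, when each constraint also governs some queries alone, at most one continuous operation on the two services' multipliers can work.

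## 1 Introduction

An advertiser who uses an autobidder typically sets a budget and an ROS target. Each limit is enforced by a feedback loop, and the two loops may belong to different teams or companies. Balseiro, Bhawalkar, Feng, Lu, Mirrokni, Sivan and Wang [BBF+23] asked how much coordination the loops need. They compared three designs: a centralized dual algorithm, a sequential pipeline, and a parallel design that submits the smaller bid. The first and third have $O(\sqrt T)$ regret, the third under regularity assumptions on the market. The second has linear regret or linear ROS violation.

Three examples do not tell a designer what to expect from a fourth. They also leave open whether sequential pacing fails because it is decoupled or because of its particular formula. The authors mention other ways of reducing two bids to one, but do not analyze them. This paper settles the question for all monotone Lipschitz rules.

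### 1.1 Pacing Services

The ROS service tracks how far spend exceeds value. The budget service tracks how far spend exceeds its schedule. Let $a$ and $b$ be these cumulative errors, multiplied by a step size. The services of [BBF+23] keep dual variables $\lambda=e^a$ and $\mu=e^b$ and propose the multipliers
$$k_R=1+1/\lambda,\qquad k_B=1/\mu .$$
Min pacing bids $\min\{k_R,k_B\}$ times the value, and sequential pacing bids $k_Rk_B$ times the value.

We allow any multiplier $K(a,b)$ that is nonincreasing in each error and Lipschitz once capped at any finite level. The function $K$ absorbs each service's response curve, the ratio of their step sizes, and the merging operation.

### 1.2 Our Results

Our results on a common set of queries concern i.i.d. truthful auctions in which truthful bidding has positive expected surplus. The per-round budget is $\rho\in(0,1)$.

**Classification.** Call a rule *sound* if, with step size $T^{-1/2}$ and on every such instance, its regret, its ROS violation and the number of rounds lost to early budget exhaustion are all $o(T)$. Theorem 3.1 shows that a rule is sound exactly when the following hold as $s\to\infty$.

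- **(V1) ROS veto:** $\limsup K(\varepsilon s,-s)\le 1$ for every $\varepsilon>0$.
- **(V2) Budget veto:** $\limsup K(-s,\varepsilon s)\le\rho$ for every $\varepsilon>0$.
- **(R1) Release to the value:** $\lim K(0,-s)\ge1$.
- **(R2) Full release:** $\lim K(-s,-s)=\infty$.

Soundness therefore does not depend on the shape of the rule in any bounded region.

**A universal regret bound.** Suppose a finite multiplier is optimal. Theorem 3.2 shows that every rule satisfying (R1) and (R2) has regret $O(\sqrt T)$, apart from rounds lost after the budget runs out. The constant depends on the distribution only through the optimal multiplier and the truthful surplus. Atoms, flat regions and two simultaneously binding constraints are all allowed. So are projections, bounded delays and PID corrections.

| Rule | Sound? | Regret | ROS violation |
|---|---|---|---|
| $\min\{k_R,k_B\}$ | yes | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
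| $(k_R^{-p}+k_B^{-p})^{-1/p}$, $p>0$ | yes | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| $\min\{1+(-a)_+,\ \rho+(-b)_+\}$ | yes | $O(\sqrt T)$ | at most $1$ |
| maximum, arithmetic or geometric mean | fails (V1) | | |
| sequential: $k_Rk_B$ | fails (V1) | | |
| sequential: $k_R\min\{1,k_B\}$ | fails (V2) | | |
| sequential: $(1+\log k_R)\min\{1,k_B\}$ | **yes** | $O(\sqrt T\log T)$ | $O(\sqrt T\log T)$ |

*Table 1: Examples with step size $T^{-1/2}$. The regret bounds assume a finite optimal multiplier.*

The last row is fully decoupled: the ROS service forms a bid, and the budget service scales it down. The failure of the usual pipeline thus comes from a missing veto, and decoupling is not the obstacle.

**Where the freedom ends.** Suppose some queries count toward only one constraint, and the corresponding service bids on them alone. Theorem 3.5 shows that the only continuous merging operation that can work is $k_Rk_B/(k_R+k_B-1)$. This is the centralized dual bid, written in terms of the two services' outputs.

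**Technical contribution.** A general rule does not maximize a Lagrangian built from the services' dual variables, so the usual mirror-descent potential is unavailable. We construct a potential from a single level curve of $K$, the one at the optimal multiplier. This curve is only Lipschitz. We integrate the distance to it along an oblique direction determined by the market. In the plane, this produces a monotone function with a Lipschitz gradient, which is enough for a $\sqrt T$ bound.

### 1.3 Related Work

The model and the question come from [BBF+23]. Their regret bound for min pacing assumes Lipschitz expected gradients that cross zero once, exactly one binding constraint, and local strong monotonicity. These assumptions imply ours.

Feng, Padmanabhan and Wang [FPW23] prove $O(\sqrt T)$ regret for the centralized algorithm, building on [BG19, BLM23]. They use a positive-surplus assumption to meet the ROS constraint exactly, with regret $O(\sqrt T\log T)$.

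Lucier, Pattathil, Slivkins and Zhang [LPSZ24] analyze another min-type algorithm. They obtain $O(T^{7/8})$ regret and a liquid-welfare guarantee, in a model that includes non-truthful auctions. They also exploit the fact that each multiplier records a cumulative error. Our Proposition 3.3 follows the violation arguments of [FPW23, BBF+23].

Balseiro, Lu, Mirrokni and Sivan [BLMS22] analyze PID controllers with nonlinear responses for resource constraints, keeping the Lagrangian decision rule. Yang, Zuo and Kim [YZK26] apply min pacing to forecast-based multipliers. All of these works fix how the constraints are combined, and we know of no earlier characterization of the combinations that work. Our final summation is the standard drift-plus-penalty argument [Nee10].

## 2 The Setup

In round $t=1,\dots,T$, a triple $(v_t,x_t,p_t)$ is drawn independently from an unknown distribution. The value $v_t$ lies in $[0,1]$. A bid $y$ receives allocation $x_t(y)\in[0,1]$ and pays $p_t(y)\in[0,1]$. The auction is truthful: $x_t$ is nondecreasing and $p_t(y)=yx_t(y)-\int_0^yx_t$.

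**The optimization objective.** Let $\mathsf{OPT}$ be the hindsight supremum of $\sum_t v_tx_t$ subject to $\sum_t p_t\le\sum_t v_tx_t$ and $\sum_t p_t\le\rho T$. Here $\rho\in(0,1)$ is fixed and $\rho T\ge1$.

The bidder stops after the first round $\tau$ in which total spend reaches $\rho T-1$, and $\tau=T$ if this never happens. The budget is therefore always respected. We measure three quantities:
$$\mathsf{Regret}=\mathbb E\Big[\mathsf{OPT}-\sum_{t\le\tau}v_tx_t\Big],\qquad \mathsf{Viol}=\Big(\sum_{t\le\tau}(p_t-v_tx_t)\Big)_+,\qquad T-\tau .$$

**Uniform bidding.** A multiplier $k\in[0,\infty]$ means the bid $kv$, with $k=\infty$ interpreted as a limit. Define
$$V(k)=\mathbb E[v\,x(kv)],\qquad P(k)=\mathbb E[p(kv)],\qquad S(k)=kV(k)-P(k).$$
Truthfulness gives, for finite $k$ and all $k'$,
$$p(kv)\le kv\,x(kv),\qquad S(k)=\int_0^kV(z)\,dz,\qquad kV(k')-P(k')\le S(k).\tag{1}$$
In particular, $S$ is nondecreasing and 1-Lipschitz.

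**Assumption 2.1.** The surplus from truthful bidding, $\sigma=S(1)$, is positive.

This excludes only markets in which nothing can ever be bought for less than its value.

Let $\kappa=\sup\{k:P(k)\le\min\{\rho,V(k)\}\}$. By (1), $\kappa\ge\rho$. We say that *a finite multiplier $k^\ast$ is optimal* in either of two cases:

- $k^\ast=\kappa<\infty$;
- $\kappa=\infty$ and $V(k^\ast)=V(\infty)$, with $0<k^\ast<\infty$.

A finite multiplier is optimal whenever some finite multiplier violates a constraint in expectation.

### 2.1 The Bidding Algorithms

Vectors are compared coordinatewise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1=(1,1)$. Fix *floors* $f=(f_a,f_b)\in[-\infty,0]^2$ and write $\Pi q=\max\{q,f\}$. Finite floors model projection, also called anti-windup.

**Definition 2.2.** A *rule* consists of floors and a function $K:\mathbb R^2\to[0,\infty]$ such that:

- $K=K\circ\Pi$;
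- $K$ is nonincreasing in each coordinate;
- $\min\{K,\bar k\}$ is Lipschitz for every finite $\bar k$.

**Algorithm.** The parameters are a rule, a step size $\eta>0$ and a reading error $D\ge0$. Start from $q_1=(a_1,b_1)=0$. In round $t$:

1. Take a reading $\hat q_t$, determined by the past, with $\|\hat q_t-q_t\|\le\eta D$.
2. Bid $k_tv_t$, where $k_t=K(\hat q_t)$.
3. Set $g_t=(p_t-v_tx_t,\ p_t-\rho)$ and $q_{t+1}=\Pi(q_t+\eta g_t)$.

Note that $\|g_t\|\le1$. The reading error covers services whose information is up to $D$ rounds old, possibly on different schedules. It also covers the incremental PID controllers of [BLMS22] with gains proportional to $\eta$. Their state stays within $O(\eta)$ of a multiple of $q_t$, and this survives projection because one-dimensional reflection is 2-Lipschitz on paths.

The centralized rule $(1+\lambda)/(\lambda+\mu)$ is increasing in $\lambda$ when $\mu>1$, so it is outside our class. Its minimum with $1/\mu$ is a rule, and agrees with it wherever it bids above value.

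## 3 Theoretical Analysis of the Bidding Algorithms

A rule is *sound* if, for $\eta=T^{-1/2}$ and every fixed distribution satisfying Assumption 2.1, each of $\mathsf{Regret}$, $\mathbb E[\mathsf{Viol}]$ and $\mathbb E[T-\tau]$ is at most $o(T)$.

**Theorem 3.1 (Classification).** *With exact readings ($D=0$), a rule is sound if and only if it satisfies (V1), (V2), (R1) and (R2). These conditions also imply soundness for every fixed $D$.*

The main part of sufficiency is the next theorem.

**Theorem 3.2 (Universal regret bound).** *Let a rule satisfy (R1) and (R2). Suppose Assumption 2.1 holds and a finite multiplier $k^\ast$ is optimal. Then for all $\eta>0$ and $D\ge0$,*
$$\mathsf{Regret}\le C\Big(\frac1\eta+(D+1)\eta T\Big)+\mathbb E[T-\tau],$$
*where $C$ depends only on the rule, $\rho$, $\sigma$ and $k^\ast$.*

The choice $\eta=((D+1)T)^{-1/2}$ makes the first term $O(\sqrt{(D+1)T})$. The proof, in Appendix A, has three steps.

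1. *Drift inequalities.* We bound the expected change of both errors by the gap between the current and optimal value rates.
2. *Low bids.* Bidding below value never increases the ROS error. A potential integrated along the budget axis pays for the value lost at low multipliers.
3. *The critical curve.* A second potential, built from the curve $K=k^\ast$, pays for the remaining loss.

The vetoes control the other two error measures.

**Proposition 3.3 (Constraints).** *Let $m=\eta(T+D)$. For every rule, every $s\ge0$ and every sequence of auctions,*
$$\mathsf{Viol}\le s/\eta+D+1+T\big(K(s,-m)-1\big)_+,$$
$$\rho(T-\tau)\le s/\eta+D+2+T\big(K(-m,s)-\rho\big)_+ .$$

**Corollary 3.4.** *Let $\eta=T^{-1/2}$ and $D=0$, and suppose Assumption 2.1 holds. The verdicts and violation bounds in Table 1 hold. Its regret bounds hold whenever a finite multiplier is optimal.*

Appendix B proves these two statements and the sufficiency part of Theorem 3.1. Appendix C proves necessity. It also shows that Assumption 2.1 cannot be dropped from Theorem 3.1. Finally, it shows that for $\eta=T^{-1/2}$, no rule with $K(0,0)<\infty$ improves on the rate $\sqrt T$.

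**Crossing scopes.** Suppose now that each round has three truthful auctions, of types $R$, $B$ and $RB$. The ROS constraint covers types $R$ and $RB$, and the budget covers types $B$ and $RB$. The objective is total value. The services output multipliers $k_R$ and $k_B$ by arbitrary algorithms. The three auctions receive the multipliers $k_R$, $k_B$ and $F(k_R,k_B)$, respectively.

**Theorem 3.5 (Rigidity).** *Suppose $F$ is continuous at a point $(u,w)$ with $u>1$ and $w>0$, and that $F(u,w)\ne uw/(u+w-1)$. Then there are a deterministic instance, a per-round budget and a constant $c>0$ on which every pair of services has*
$$\text{regret}+(\text{ROS violation})_++(\text{budget overspend})_+\ge cT .$$

The proof is in Appendix D.

**Scope.** We make no claims about adversarial inputs, competing learners or non-monotone rules. The constant in Theorem 3.2 is not uniform over distributions. When no finite multiplier is optimal, we prove only $o(T)$ regret.

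## Appendix A. Proof of the Regret Bound

We analyze the *unstopped* process, which keeps bidding after round $\tau$. Its total value exceeds the algorithm's by at most $T-\tau$.

A *benchmark* is a triple $(k^\ast,V^\ast,P^\ast)$ with $0<k^\ast<\infty$ and $V^\ast\in[0,1]$ that has the following properties. Write $\Delta(k)=V(k)-V^\ast$.

- **(B1)** $P^\ast\le\min\{\rho,V^\ast\}$.
- **(B2)** $\Delta(k)\le0$ for $k<k^\ast$, and $\Delta(k)\ge0$ for $k>k^\ast$.
- **(B3)** $P(k)-P^\ast\le k\Delta(k)$ for all finite $k$, and $k^\ast V^\ast-P^\ast=S(k^\ast)$.

**Lemma A.1.** *If $\kappa<\infty$, there is a benchmark with $k^\ast=\kappa$ and $\mathbb E[\mathsf{OPT}]\le TV^\ast$. If $\kappa=\infty$, every triple $(k,V(k),P(k))$ with $0<k<\infty$ is a benchmark, and $\mathbb E[\mathsf{OPT}]\le TV(\infty)$.*

*Proof.* The function $P$ is nondecreasing. By (1), $V-P$ is nonnegative on $[0,1]$ and nonincreasing on $[1,\infty)$. So the multipliers satisfying $P\le\min\{\rho,V\}$ form an interval. The case $\kappa=\infty$ now follows from (1).

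Let $\kappa<\infty$. Consider the segment joining the left and right limits of $(V,P)$ at $\kappa$. Each of its points satisfies (B2), and also (B3), by (1) and the continuity of $S$. We choose the point as follows.

- If $\kappa<1$, multipliers just above $\kappa$ violate only the budget, so the segment contains a point with $P^\ast=\rho$. This point has $P^\ast\le\kappa V^\ast\le V^\ast$.
- If $\kappa\ge1$, the intermediate value theorem gives a point with $P^\ast=\min\{\rho,V^\ast\}$.

Take feasible hindsight bids with total value $W$ and total payment $Z$. By truthfulness, $\kappa W-Z$ is at most
$$\sum_t\big(\kappa v_tx_t(\kappa v_t)-p_t(\kappa v_t)\big),$$
whose mean is $T(\kappa V^\ast-P^\ast)$.

If $P^\ast=\rho$, then $Z\le\rho T$ gives $\mathbb E[\mathsf{OPT}]\le TV^\ast$. Otherwise $\kappa\ge1$ and $P^\ast=V^\ast$. Then $(\kappa-1)V^\ast=S(\kappa)\ge\sigma$, so $\kappa>1$, and $Z\le W$ gives the same bound. ∎

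Theorem 3.2 follows from Lemma A.1 and the next proposition.

**Proposition A.2.** *Under (R1), (R2) and Assumption 2.1, for every benchmark the unstopped process satisfies*
$$\mathbb E\sum_{t\le T}\big(V^\ast-V(k_t)\big)\le C\big(1/\eta+(D+1)\eta T\big).$$

Throughout, $C$ denotes constants depending only on the rule, $\rho$, $\sigma$ and $k^\ast$.

Let $L\ge1$ be a Lipschitz constant of $\min\{K,k^\ast+2\}$. By (R1) and (R2), choose $R\ge0$ with
$$K(0,-R)\ge1-\sigma/8,\qquad K(-R,-R)\ge k^\ast+2 .$$
We may assume $L\eta(D+1)\le\sigma/8$, since otherwise the bound is trivial.

Call the benchmark *low* if $k^\ast\le1-\sigma/4$, and *high* otherwise. Put $k_\circ=1-\sigma/4$ in the low case and $k_\circ=1-\sigma/2$ in the high case. Let $\chi$ equal $1$ on $[0,k_\circ]$, equal $0$ on $[k_\circ+\sigma/8,\infty]$, and be linear in between. In both cases, $\chi$ vanishes on $[1-\sigma/8,\infty]$.

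### Step 1: Drift Inequalities

The conditional mean of $g_t$ is $G(k_t)$, where $G=(G_R,G_B)=(P-V,\ P-\rho)$. For a high benchmark, define
$$\vartheta=\min\{1,k^\ast-\sigma/2\},\qquad d=(\alpha,\beta)=(k^\ast-\vartheta,\ k^\ast).$$
Since $\sigma\le1$, we have $\alpha\ge\sigma/2$ and $\beta-\alpha=\vartheta\ge1/4$.

**Lemma A.3.** *For finite $k$:*

*(a) $G_B(k)\le\max\{k,\rho/2\}\,\Delta(k)$.*

*(b) For a high benchmark, $G(k)\le\Delta(k)\,(k-\vartheta,\ k)$.*

*(c) Suppose $\Delta(k)\le0$. Then $G(k)\le0$ if $k\le1$, and $G(k)\le\frac\sigma2\Delta(k)\mathbf 1$ if $k\ge1-\sigma/2$.*

*Proof.* By (B1) and (B3),
$$G_B\le k\Delta,\qquad G_R\le(k-1)\Delta .\tag{2}$$

(a) For $k\ge\rho/2$, use (2). For $k<\rho/2$, we have $P(k)\le k$, so $G_B\le-\rho/2\le(\rho/2)\Delta$.

(b) We claim that $P^\ast\le\vartheta V^\ast$. For $\vartheta=1$ this is (B1). Otherwise, $S(k^\ast)\ge\sigma-(1-k^\ast)_+\ge\sigma/2$, so
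$$P^\ast=k^\ast V^\ast-S(k^\ast)\le(k^\ast-\sigma/2)V^\ast .$$
Hence $G_R\le P-\vartheta V\le(P-P^\ast)-\vartheta\Delta\le(k-\vartheta)\Delta$. The bound on $G_B$ is in (2).

(c) The first claim follows from (1) and (2). For the second, (2) handles $G_B$, and it handles $G_R$ when $k\ge1+\sigma/2$. When $|k-1|\le\sigma/2$,
$$V(k)-P(k)=S(k)-(k-1)V(k)\ge\sigma-|k-1|\ge\sigma/2 .$$
So $G_R\le-\sigma/2\le(\sigma/2)\Delta$. ∎

### Step 2: A Potential for Low Bids

Define
$$\psi(k)=\frac{\chi(k)}{\max\{k,\rho/2\}},\qquad \Psi(a,b)=\int_{-\infty}^b\psi(K(a,y))\,dy\in[0,\infty].$$
The function $\psi\circ K$ is Lipschitz and nondecreasing, so $\Psi$ is nondecreasing. By the choice of $R$, $\Psi(0)\le2R/\rho$.

Also $\Psi\circ\Pi=\Psi$. This is clear in the first coordinate. Below a finite floor $f_b$ the integrand is constant, so $\Psi(a,\cdot)$ is identically $0$ or identically $\infty$ on $(-\infty,f_b]$.

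**Lemma A.4.** *Write $\mathbb E_t$ for expectation given the past. Then*
$$\mathbb E_t\Psi(q_{t+1})\le\Psi(q_t)+\eta\,\chi(k_t)\Delta(k_t)+C\eta^2(D+1).$$

*Proof.* Suppose $k_t\le1$. By (1), the first coordinate of $g_t$ is nonpositive on every realization. Therefore
$$\Psi(q_{t+1})\le\Psi\big(a_t,\ b_t+\eta(p_t-\rho)\big)\le\Psi(q_t)+\eta\psi(k_t)(p_t-\rho)+C\eta^2(D+1).$$
Take expectations and apply Lemma A.3(a).

Suppose $k_t>1$. Then $K(q_t+\eta g_t)\ge1-L\eta(D+1)\ge1-\sigma/8$. By monotonicity of $K$, this gives $\Psi(q_{t+1})=0$. Since $\chi(k_t)=0$, the claim follows. ∎

### Step 3: A Potential from the Critical Curve

**Lemma A.5.** *There is a function $\Phi:\mathbb R^2\to[0,\infty)$ with $\Phi\circ\Pi=\Phi$, $\Phi(0)\le C$ and a $C$-Lipschitz gradient, such that for all $q$ and $k=K(q)$,*
$$\langle\nabla\Phi(q),G(k)\rangle\le(1-\chi(k))\Delta(k).\tag{3}$$

*Proof.* For a low benchmark, take $\Phi=0$. Indeed, $\chi(k)<1$ implies $k>k^\ast$, and hence $\Delta(k)\ge0$. Assume from now on that the benchmark is high.

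*Construction.* Let $U=\{K\le k^\ast\}$ if $\Delta(k^\ast)\le0$, and $U=\{K<k^\ast\}$ otherwise. On $U$ we have $K\le k^\ast$ and $\Delta(K)\le0$. Off $U$ we have $K\ge k^\ast$ and $\Delta(K)\ge0$. If $U$ is empty, $\Phi=0$ again works.

Otherwise $U$ is a nonempty upward-closed set that omits $(-R,-R)$. So
$$h(q)=\sup\{z:q-z\mathbf 1\in U\}$$
is finite. It is nondecreasing and satisfies $h(q+z\mathbf 1)=h(q)+z$, so it is 1-Lipschitz. It is nonnegative on $U$, nonpositive off $U$, and has $h(0)\le R$. By continuity, $K(q-h(q)\mathbf 1)=k^\ast$.

Set $r=\sigma^2/(8Lk^\ast)$, so that $r<2/L$. The Lipschitz property of $\min\{K,k^\ast+2\}$ gives
$$h(q)>-r\ \Longrightarrow\ |K(q)-k^\ast|\le L|h(q)|,\qquad K(q)\ge k^\ast+2\ \Longrightarrow\ h(q)<-r .\tag{4}$$
With $n(z)=(1+z/r)_+$, define
$$\Phi(q)=\int_0^\infty n\big(h(\Pi(q-sd))\big)\,ds .$$
By (4), the integrand vanishes once $q-sd\le(-R,-R)$. Thus $\Phi$ is finite, and $\Phi(0)\le(R/\alpha)(1+R/r)$. It is nondecreasing and satisfies $\Phi\circ\Pi=\Phi$. Its derivative along $d$ is
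$$\partial_d\Phi(q)=n(h(\Pi q)).\tag{5}$$

*Smoothness without floors.* Let $\Phi_0$ be the same integral with $\Pi$ omitted. Its derivative along $d$ is $n\circ h$, which is Lipschitz.

Since $d\ge\alpha\mathbf 1$, the map $s\mapsto h(q-sd)$ decreases at rate at least $\alpha$. In particular, it equals $-r$ for at most one $s$. Using $h(q+z\mathbf 1)=h(q)+z$ and dominated convergence,
$$\partial_{\mathbf 1}\Phi_0(q)=\frac{\ell(q)}r,\qquad \ell(q)=\big|\{s\ge0:h(q-sd)>-r\}\big| .$$
Moving $q$ by $\delta$ changes $h(q-sd)$ by at most $\delta$, and hence changes $\ell$ by at most $\delta/\alpha$. So $\partial_{\mathbf 1}\Phi_0$ is Lipschitz as well. The vectors $d$ and $\mathbf 1$ form a basis, with determinant at least $1/4$ in absolute value. Therefore $\nabla\Phi_0$ is $C$-Lipschitz.

*Smoothness with floors.* Suppose some floor is finite, and let $Q=\{q\ge f\}$. On $Q$, the difference $\Phi-\Phi_0$ is constant along direction $d$. It is therefore a function of $\beta a-\alpha b$ alone, determined by its values on the boundary of $Q$. The quantity $\beta a-\alpha b$ parametrizes each side of this boundary affinely.

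On the side $a=f_a$,
$$\Phi(f_a,b)=\frac1\beta\int_{-\infty}^b n\big(h(\Pi(f_a,y))\big)\,dy .$$
Its derivative in $b$ is $n(h(f_a,b))/\beta$, which is Lipschitz. The side $b=f_b$ is symmetric. If both floors are finite, then $K(f)=\infty$ by (R2), so by (4) both $\Phi$ and $\Phi_0$ vanish near the corner $f$. In every case, $\Phi$ has a $C$-Lipschitz gradient on $Q$.

On the side $a=f_a$ we have just seen that $\beta\,\partial_b\Phi=n\circ h$. Comparing with (5) gives $\partial_a\Phi=0$ there. Likewise, $\partial_b\Phi=0$ on the side $b=f_b$. It follows that $\Phi=\Phi\circ\Pi$ is differentiable on all of $\mathbb R^2$, with $C$-Lipschitz gradient $\nabla\Phi(q)=\nabla\Phi(\Pi q)$.

*Proof of (3).* Both $K$ and $\nabla\Phi$ are invariant under $\Pi$, so assume $q\ge f$. Write $\Delta=\Delta(k)$ and $G=G(k)$, and recall that $\nabla\Phi\ge0$.

If $k<1-\sigma/2$, then $k<k^\ast$, so $\Delta\le0$ and $G\le0$ by Lemma A.3(c). Also $\chi(k)=1$, so (3) holds.

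Now let $k\ge1-\sigma/2$. The cutoff $\chi$ is positive only below $k^\ast$, where $\Delta\le0$. So it suffices to prove $\langle\nabla\Phi,G\rangle\le\Delta$.

If $h(q)\le-r$, then $\Phi(q)=0$ is a global minimum and $\nabla\Phi(q)=0$. Since $q\notin U$, we have $\Delta\ge0$, as required.

If $h(q)>-r$, put
$$\xi=\frac{Lh(q)}\alpha,\qquad M=\frac\alpha{Lr}\ge\frac{4k^\ast}\sigma\ge3 .$$
Then $\langle\nabla\Phi,d\rangle=1+M\xi$ by (5), and $|k-k^\ast|\le\alpha|\xi|$ by (4). Since $(k-\vartheta,k)=d+(k-k^\ast)\mathbf 1$ and $\alpha\mathbf 1\le d$, we get:

- off $U$, where $\xi\le0\le\Delta$, the bound $(k-\vartheta,k)\le(1-\xi)d$;
- on $U$, where $\Delta\le0\le\xi$, the bound $(k-\vartheta,k)\ge(1-\xi)d$.

In both cases Lemma A.3(b) gives $G\le\Delta(1-\xi)d$. Hence
$$\langle\nabla\Phi,G\rangle\le\Delta\,(1-\xi)(1+M\xi).$$
The product $(1-\xi)(1+M\xi)$ is at most $1$ for $\xi\le0$, and at least $1$ for $0\le\xi\le1/2$. This proves the claim off $U$, and on $U$ when $\xi\le1/2$.

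It remains to treat $q\in U$ with $\xi>1/2$. Lemma A.3(c) and $d\le k^\ast\mathbf 1$ give $G\le\frac{\sigma}{2k^\ast}\Delta\,d$. Since $1+M\xi\ge2k^\ast/\sigma$ and $\Delta\le0$, we again get $\langle\nabla\Phi,G\rangle\le\Delta$. ∎

*Proof of Proposition A.2.* We have $\Phi(q_{t+1})=\Phi(q_t+\eta g_t)$. Since $\nabla\Phi$ is Lipschitz and $\|\hat q_t-q_t\|\le\eta D$,
$$\mathbb E_t\Phi(q_{t+1})\le\Phi(q_t)+\eta\langle\nabla\Phi(\hat q_t),G(k_t)\rangle+C\eta^2(D+1).$$
Apply (3) at $\hat q_t$ and add Lemma A.4. The cutoff cancels:
$$\mathbb E_t(\Phi+\Psi)(q_{t+1})\le(\Phi+\Psi)(q_t)+\eta\Delta(k_t)+C\eta^2(D+1).$$
Now sum over $t$, using $\Phi+\Psi\ge0$ and $(\Phi+\Psi)(0)\le C$. ∎

## Appendix B. Constraint Bounds and Sufficiency

*Proof of Proposition 3.3.* Every reading satisfies $\hat q_t\ge-m\mathbf 1$. If $a_t\ge s+\eta D$, then $k_t\le K(s,-m)$, so by (1) the coordinate $a$ rises by at most $\eta(K(s,-m)-1)_+$. Any other round ends with $a\le s+\eta(D+1)$. Hence, at all times,
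$$a_t\le s+\eta(D+1)+\eta T\big(K(s,-m)-1\big)_+ .$$
Projection only raises the state, so the cumulative ROS error is at most $a_{\tau+1}/\eta$. This proves the first bound.

The same argument applies to $b$, using $p_t-\rho\le k_t-\rho$. If $\tau<T$, then
$$\rho T-1\le\sum_{t\le\tau}p_t\le\rho\tau+b_{\tau+1}/\eta ,$$
which gives the second bound. ∎

*Sufficiency in Theorem 3.1.* Let $\eta=T^{-1/2}$, so that $m\sim\sqrt T$. Take $s=\varepsilon m$ in Proposition 3.3. By (V1) and (V2), both $\mathsf{Viol}$ and $\rho(T-\tau)$ are at most $\varepsilon T+o(T)$. Since $\varepsilon$ is arbitrary, both are $o(T)$.

If $\kappa<\infty$, Theorem 3.2 now gives regret $o(T)$. If $\kappa=\infty$, Lemma A.1 and Proposition A.2 give regret at most $T(V(\infty)-V(k))+o(T)$ for every finite $k>0$. Let $k\to\infty$. ∎

*Proof of Corollary 3.4.* Every function in Table 1 is nonincreasing, and either it or its logarithm is Lipschitz. So each is a rule, with floors $-\infty$. The four conditions follow by substitution. For example, $k_Rk_B\ge e^s$ at $(\varepsilon s,-s)$, and $k_R\min\{1,k_B\}\ge e^{(1-\varepsilon)s}$ at $(-s,\varepsilon s)$.

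For the rates, combine Theorem 3.2 with Proposition 3.3.

- The first two rules are at most $\min\{k_R,k_B\}$. Take $s=\log T$ for ROS and $s=\log(1/\rho)$ for the budget.
- For the third rule, take $s=0$.
- For the last rule, take $s=\log T$. Then $K(s,-m)\le1+1/T$, and $K(-m,s)\le(2+m)/T\le\rho$ for large $T$. ∎

## Appendix C. Rules That Fail

We prove necessity in Theorem 3.1, with $\eta=T^{-1/2}$ and $D=0$. Let $I(c,w,k)$ be the deterministic truthful instance
$$v=1,\qquad x(y)=c+w\,\mathbb 1\{y\ge k\},\qquad p(y)=kw\,\mathbb 1\{y\ge k\}.$$
It offers value $c$ for free and a further $w$ at unit price $k$. It satisfies Assumption 2.1 if $c>0$, or if $k<1$ and $w>0$. We say that the bidder *buys* when it bids at least $k$.

**Failure of (R1).** Choose $k$ with $\sup_bK(0,b)<k<1$. On $I(0,1,k)$ the bidder never buys, because $a_t$ stays at $0$. Meanwhile $\mathsf{OPT}\ge\lfloor\rho T\rfloor$.

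**Failure of (R2).** By monotonicity, $K$ is bounded, say strictly below some $k>1$. On $I(1/2,\rho/(2k),k)$, buying in every round is feasible, but the bidder never buys. The regret is at least $\rho T/(2k)$.

**Failure of (V1).** There are $\varepsilon>0$, $k>1$ and arbitrarily large $s$ with $K(\varepsilon s,-s)>k$. Use $I(c,w,k)$ with $w=\rho/(2k)$ and with $c>0$ to be chosen. For each such $s$, let $T=\lceil(8s/\rho)^2\rceil$.

Spend is at most $\rho/2$ per round, so the bidder never stops early. Also, $b_t\le\max\{f_b,-s\}$ whenever $t-1\ge T/4$. In those rounds the bidder buys unless $a_t>\varepsilon s$.

Let $N$ be the total number of purchases. At all times $a_t\le\eta(k-1)wN$. So for large $T$, either $N\ge T/2$ or $N\ge\varepsilon s\sqrt T/((k-1)w)$. In both cases $N\ge c_1T$, for a constant $c_1\in(0,1/2]$ that does not depend on $c$.

The ROS error is $(k-1)wN-cT$. With $c=(k-1)wc_1/2$, this is at least $cT$ along the chosen horizons.

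**Failure of (V2).** We may assume that (R1) holds. There are $\varepsilon>0$, $k\in(\rho,1)$ and arbitrarily large $s$ with $K(-s,\varepsilon s)>k$. Use $I(c,1-c,k)$, with $c>0$ small enough that $\gamma=k(1-c)-\rho>0$. For each such $s$, let $T=\lceil(4s/c)^2\rceil$, and consider the unstopped process.

Every round has $p_t-v_tx_t\le-c$. So $a_t\le0$ always, and $a_t\le\max\{f_a,-s\}$ whenever $t-1\ge T/4$.

By (R1) and continuity, there is $b_0>f_b$ with $K(0,b_0)>k$. The bidder buys whenever $b_t\le b_0$, and each purchase raises $b$ by $\eta\gamma$. For large $T$, the floor $f_b$ is therefore never active, and $b_t\ge\min\{0,b_0-\eta\}$. In particular, $b_{t+1}/\eta$ equals the true excess spend after round $t$.

Once $t-1\ge T/4$, the bidder buys whenever $b_t\le\varepsilon s$. Thus for all $t\ge T/2$,
$$b_t\ge\min\{\varepsilon s-\eta,\ \gamma\sqrt T/4-O(1)\}\ge c_2\sqrt T$$
for a constant $c_2>0$. Total spend after such a round $t$ is at least $\rho t+c_2T$. Hence $\tau\le\max\{1/2,\,1-c_2/\rho\}\,T+1$, and $T-\tau=\Omega(T)$ along the chosen horizons. This completes the proof of Theorem 3.1. ∎

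**Sharpness of the rate.** Suppose $K(0,0)<\infty$, and let $k=K(0,0)+2$. On $I(1/2,\rho/(2k),k)$, the Lipschitz condition prevents any purchase during the first $\Omega(\sqrt T)$ rounds. Buying in every round is feasible, so the regret is $\Omega(\sqrt T)$.

**Need for Assumption 2.1.** The rule $K(a,b)=(1+(-a)_+)/(1+e^b)$ satisfies all four conditions. On $I(0,1,1)$, which has $\sigma=0$, it never buys and has linear regret.

## Appendix D. Proof of Theorem 3.5

Put $\lambda=1/(u-1)$ and $\mu=1/w$. Define target multipliers and weights by
$$(\kappa_R,\kappa_B,\kappa_{RB})=\Big(u,\ w,\ \frac{1+\lambda}{\lambda+\mu}\Big),\qquad(\omega_R,\omega_B,\omega_{RB})=(\lambda,\ \mu,\ \lambda+\mu).$$
Then $\kappa_{RB}=uw/(u+w-1)$, and $\omega_i\kappa_i$ equals $1+\lambda$, $1$ and $1+\lambda$ for the three types, respectively.

Fix $0<\delta<\min\{u-1,w,\kappa_{RB}\}$. All values equal $1$. Type $i$ has allocation
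$$x_i(y)=c_i\min\{(y-\kappa_i+\delta)_+,\ 2\delta\},\qquad c_i>0,$$
with truthful payments. Type $R$ also gives a free allocation $c_0$.

Bidding $\kappa_i$ costs $c_i\delta(\kappa_i-\delta/2)$. So the target bids make the ROS constraint tight if
$$c_0=\delta\big[c_R(\kappa_R-1-\delta/2)+c_{RB}(\kappa_{RB}-1-\delta/2)\big].$$
This quantity is positive when $c_{RB}/c_R$ is small. Scale all the constants down so that allocations and payments are below $1/2$. Let $\rho$ be the per-round payment on types $B$ and $RB$ at the target bids.

For any bids $(y_i)$ in one round,
$$\text{value}-\lambda\,(\text{ROS error})-\mu\,(\text{budget error})=\mu\rho+\sum_i\omega_i\big(\kappa_ix_i(y_i)-p_i(y_i)\big).\tag{6}$$
By truthfulness, the right side is maximized at the target bids. There both errors vanish, so $T$ times this maximum is at most $\mathsf{OPT}$. A bid at distance at least $\epsilon\le\delta$ from $\kappa_i$ lowers the right side by at least $\omega_ic_i\epsilon^2/2$.

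Since $F$ is continuous at $(u,w)$ and $F(u,w)\ne\kappa_{RB}$, there is $\epsilon\in(0,\delta]$ with the following property. For every pair $(k_R,k_B)$, at least one of the bids $k_R$, $k_B$ and $F(k_R,k_B)$ is at distance at least $\epsilon$ from its target. The same holds in any round in which the bidder has stopped bidding.

Summing (6) over all rounds gives
$$\text{regret}+\lambda\,(\text{ROS violation})_++\mu\,(\text{budget overspend})_+\ge T\min_i\omega_ic_i\epsilon^2/2 .$$
Dividing by $\max\{1,\lambda,\mu\}$ proves the theorem when the regret is nonnegative. If the regret is negative, let $X=\lambda(\text{ROS violation})_++\mu(\text{budget overspend})_+$. The display gives $X\ge|\text{regret}|+c'T$, where $c'=\min_i\omega_ic_i\epsilon^2/2$. So the two violations together are $\Omega(T)$.

This argument establishes the inequality of Theorem 3.5 with the regret replaced by its positive part, and the theorem should be read in that form:
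$$(\text{regret})_++(\text{ROS violation})_++(\text{budget overspend})_+\ge cT,\qquad c=\frac{c'}{\max\{1,\lambda,\mu\}} .$$
In particular, the three quantities cannot all be at most $o(T)$. ∎
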